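# Minimax Efficiency of Covariate-Adaptive Randomization with a Diverging Number of Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization can balance $o(n)$ features of $n$ units, but a trial may offer many more candidates. We ask how close a trial can come to the semiparametric efficiency bound when both the randomization procedure and the estimator are chosen freely. We allow an arbitrary class of bounded regression functions on a countable covariate space, with unknown intercepts, Gaussian errors of known variance and a fixed allocation ratio, and we take the worst case over covariate distributions. For every such class, the minimax excess variance is governed by a learning problem that involves no design: from $m$ independent observations, produce $m$ features that approximate the regression function. The regrets of the two problems, maximized over sample sizes up to $n$, agree within a factor $O(\log^6 n)$. The lower bound covers all estimators and offline and response-adaptive procedures. The upper bound is attained by sequential covariate-adaptive randomization on learned features, with no regression adjustment. Procedures that ignore outcomes have a parallel characterization. When one of $p$ covariates has a Lipschitz effect, with $p$ at least a large multiple of $n$ and at most polynomial in $n$, the optimal excess variance is $n^{-4/5}$ up to logarithms, whereas outcome-blind procedures cannot improve on $n^{-2/3}$ with any estimator.

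## 1 Introduction

Covariate-adaptive randomization (CAR) assigns each arriving unit so as to keep the treatment groups comparable at baseline. The classical example is the minimization procedure of Pocock and Simon (1975). Ma et al. (2024) placed many such procedures in one family indexed by a feature map, and Zhang (2026) introduced a version that does not inflate the imbalance of unused covariates. Tao and Zhang (2026), who call the latter imbalance-robust CAR (IR-CAR), let the number $q$ of features diverge. Under moment and eigenvalue conditions, they showed that both families reduce the order of the imbalance when $q=o(n)$ and fail to do so when $q=\Omega(n)$. They asked whether any procedure performs well in the second regime.

Balance is a means to precise estimation. The benchmark for precision is the bound of Hahn (1998), which remains valid for adaptive designs (Armstrong, 2022; Bai et al., 2023). The underlying question is therefore how close a trial can come to this bound, and which features it should balance to get there.

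Most existing answers fix either the design or the estimator. With independent assignments, Robins and Ritov (1997) showed that the bound is not uniformly attainable without an outcome model, and Mou et al. (2022) related the excess variance to the error in estimating the regression function. Golubev and Härdle (2000) treated the partially linear model. With the unadjusted estimator, Cytrynbaum (2026) found minimax rates over outcome-blind designs for Hölder and Sobolev classes, using matching and the design of Harshaw et al. (2024). Li and Simchi-Levi (2026) studied second-order rates when the propensity score is also learned. Other work uses early outcomes to decide what to balance, by selecting covariates (Zhang, Hu and Yin, 2022; Guo et al., 2025) or by estimating a balancing score (Zhang, Ma and Xin, 2026). We know of no result that identifies, for a general outcome model, the best performance over designs and estimators jointly.

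This paper gives such a result for bounded regression functions and Gaussian errors (Assumption 1), in the worst case over covariate distributions. Let $\rho_m$ be the minimax squared error with which $m$ features, learned from $m$ independent observations, approximate the regression function when their coefficients are supplied by an oracle. We prove three results.

First, every procedure and estimator that respect the allocation ratio have worst-case excess variance at least $c\rho_{Cn}-C/n$. The proof converts an arbitrary trial into a feature learner.

Second, the allocation rule of IR-CAR, applied to $o(n)$ learned features, has excess variance at most $Cn^{-1}\log^6(2n)\,(1+\max_{m\le n}m\rho_m)$. For a fixed class with $\rho_m=m^{-\alpha+o(1)}$ and $\alpha<1$, the minimax excess variance is thus $n^{-\alpha+o(1)}$. The same two bounds hold for outcome-blind procedures when the features must be learned from covariates alone.

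Third, we compute the rates in three examples. With many more covariates than units, one example admits no polynomial improvement over complete randomization with the best estimator. Another admits one, but only for procedures that use outcomes.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 the examples, and Section 6 a summary. All proofs are in the Supplementary Material.

## 2 Framework and Notation

### 2.1 General Framework

Unit $i$ has covariates $X_i\in\mathcal X$, assignment $T_i\in\{0,1\}$, potential outcomes $Y_i(1),Y_i(0)$ and observed outcome $Y_i=Y_i(T_i)$. The target allocation is $\pi\in(0,1)$. Let $\mathcal F$ be any nonempty class of functions from $\mathcal X$ to $[-1,1]$, and put
$$\mathcal M=\{c+f:\ |c|\le3,\ f\in\mathcal F\}.$$

**Assumption 1.** The set $\mathcal X$ is countable. The units are independent and identically distributed, $X$ has an arbitrary unknown law $P$, and
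$$Y(a)=\mu_a(X)+\sigma\xi(a),\qquad \mu_a\in\mathcal M,\quad a=0,1.$$
Here $\sigma>0$ is known, and $(\xi(1),\xi(0))$ is independent of $X$ with standard normal marginals.

Countability serves only to settle measurability, and it permits $\mathcal X=\mathbb Q^p$ for any $p$. The treatment effect and the efficiency bound are
$$\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\},\qquad V^*=\frac{\sigma^2}{\pi(1-\pi)}+\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}.$$

A *procedure* chooses $T_i$ as a measurable function of all covariates $X_1,\dots,X_n$, the earlier outcomes $Y_1,\dots,Y_{i-1}$ and independent randomness $U$. With $n_1=\sum_iT_i$, we require
$$|\mathbb En_1-\pi n|\le1\tag{1}$$
under every law in Assumption 1. A procedure is *sequential* if $T_i$ uses no later covariates. We distinguish three nested types $\mathsf D$:

- $\mathsf{CR}$ (complete randomization): the assignments are independent Bernoulli$(\pi)$ variables.
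- $\mathsf{CA}$ (covariate-adaptive): the assignments do not use outcomes.
- $\mathsf{RA}$ (response-adaptive): there is no further restriction.

An *estimator* $\hat\tau$ is any measurable function of the observed data and $U$. The minimax excess variance and the corresponding regret are
$$\mathcal E_n^{\mathsf D}=\inf\,\sup\,\{n\mathbb E(\hat\tau-\tau)^2-V^*\},\qquad \mathcal L_n^{\mathsf D}=1+\max_{m\le n}m(\mathcal E_m^{\mathsf D})_+ .$$
The infimum is over procedures of type $\mathsf D$ and estimators, and the supremum is over the laws in Assumption 1. A small excess $\mathcal E$ is equivalent to losing about $n\mathcal E/V^*$ units, so the regret is on the scale of a number of patients.

### 2.2 Notation

We write $\omega=\pi(1-\pi)$, $\pi_*=\pi\wedge(1-\pi)$ and $L=\lceil\log_2(2n)\rceil$. The Euclidean norm is $|\cdot|$, the $L^2(P)$ norm is $\|\cdot\|_P$, and $G^+$ is the Moore–Penrose inverse of $G$. Positive constants $c,C$ depend only on $\pi$ and $\sigma$, and in Section 5 on the fixed parameters of the example. Our general bounds are nonasymptotic, so $\mathcal X$ and $\mathcal F$ may change with $n$. Maxima over $m\le n$ always refer to a single class $\mathcal F$.

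## 3 General Randomization Procedures

### 3.1 Framework

A *learner of size $m$* observes $m$ independent pairs $(X_j,Z_j)$, where $X_j\sim P$ and $Z_j\mid X_j\sim N(\mu(X_j),\sigma^2)$. It returns a bounded offset $\hat g:\mathcal X\to\mathbb R$ and a bounded feature map $\hat\phi:\mathcal X\to\mathbb R^m$. The offset may always use all the data. The learner has type

- $\mathsf{CR}$ if $\hat\phi=0$;
- $\mathsf{CA}$ if $\hat\phi$ depends only on $X_1,\dots,X_m$;
- $\mathsf{RA}$ in general.

Define
$$\rho_m^{\mathsf D}=\inf_{(\hat g,\hat\phi)}\ \sup_{P,\ \mu\in\mathcal M}\ \mathbb E\min_{\beta\in\mathbb R^m}\|\mu-\hat g-\beta^\top\hat\phi\|_P^2,\qquad R_n^{\mathsf D}=1+\max_{m\le n}m\rho_m^{\mathsf D},$$
where the infimum is over learners of size $m$ and type $\mathsf D$. The sequence $\rho_m^{\mathsf D}$ is nonincreasing and at most $16$.

Thus $\rho_m^{\mathsf{CR}}$ is the usual minimax regression risk. The other two risks can be much smaller, because the coefficients $\beta$ need not be estimated. This mirrors a property of balancing, which removes the effect of a feature whatever its coefficient is.

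### 3.2 Estimation of Treatment Effect

**Theorem 3.1.** *Suppose that Assumption 1 holds, and let $C_0=2\lceil50/\pi_*^2\rceil$. For each $\mathsf D\in\{\mathsf{CR},\mathsf{CA},\mathsf{RA}\}$ and each $n\ge1$,*
$$\mathcal E_n^{\mathsf D}\ \ge\ c\,\rho^{\mathsf D}_{C_0n}-\frac Cn .$$

Subject to (1), the theorem applies to minimization, matching, rerandomization and exactly optimized offline allocations, combined with any estimator.

The proof has two main steps. The excess variance is at least a multiple of the posterior variance of the imbalance $n^{-1/2}\sum_i(T_i-\pi)\mu(X_i)$, up to $O(1/n)$. This variance can be small only if the value of $\mu$ at one unit is well predicted by a linear combination of its values at $O(n)$ other units. The prediction weights, viewed as functions of the first unit's covariates, are the learned features.

**Remark 3.1.** Condition (1) is not needed when $\pi=1/2$. For other $\pi$, replacing its right side by $\Delta$ changes $C/n$ to $C(1+\Delta)/n$. Both facts can be read from the proof of Lemma A.1.

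## 4 Feature-Learning CAR Procedures

### 4.1 Framework

Fix a type $\mathsf D$. For each $m\le n$, choose a learner of that type with worst-case risk at most $\rho_m^{\mathsf D}+1/m$. When $\mathsf D=\mathsf{RA}$, append the offset to the features and then set the offset to zero. This does not increase the risk.

Learned features need not satisfy any moment or eigenvalue condition. The following *block construction* normalizes them on a part of the population. It maps an ordered sample of size $s$ to a set $\mathcal C$, a function $g$ and a feature map $\psi$.

If $s<17L$, return $\mathcal C=\mathcal X$, $g=0$ and $\psi=0$. Otherwise let $m^*$ be the largest power of two with $17Lm^*\le s$. For $m=1,2,4,\dots,m^*$, proceed as follows.

(a) Apply the learner of size $m$ to the first $m$ observations to obtain $(g_m,\phi_m)$. Let $\chi_m$ stack $\phi_m$ and $\phi_{m/2}$. By convention, $g_{1/2}=0$ and $\phi_{1/2}$ is empty.

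(b) Let $J_m$ index the $16Lm$ observations that follow the first $m^*$. Put
$$G_m=\sum_{j\in J_m}\chi_m(X_j)\chi_m(X_j)^\top,\qquad \gamma_m=G_m^+\sum_{j\in J_m}\chi_m(X_j)(g_m-g_{m/2})(X_j).$$

Return
$$\mathcal C=\{x:\chi_m(x)\chi_m(x)^\top\preceq G_m\text{ for all }m\},$$
$$g=g_{m^*}-\sum_m\gamma_m^\top\chi_m,\qquad \psi=L^{-1/2}\big((G_m^+)^{1/2}\chi_m\big)_m .$$

We now define *feature-learning CAR* (FL-CAR). Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$. Call unit $i$ *forced to arm 1* if $U_i\le\pi_*/2$, and *forced to arm 0* if $U_i>1-\pi_*/2$. Stage 0 consists of the first unit and uses $\psi=0$ and $\hat g=0$. Stage $k\ge1$ consists of the units $2^{k-1}<i\le2^k\wedge n$ and is run as follows.

(i) Form $L$ disjoint consecutive folds of $\lfloor2^{k-1}/L\rfloor$ earlier units.

(ii) For each arm $a$, start from $S_1=\mathcal X$. For $l=1,\dots,L$, apply the block construction to the pairs $(X_i,Y_i)$ in fold $l$ that were forced to arm $a$ and have $X_i\in S_l$. Call the result $(\mathcal C_l,g^{l},\psi^{l})$, and put $S_{l+1}=S_l\setminus\mathcal C_l$. Then set
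$$\hat g_a=\sum_lg^{l}\,1_{S_l\cap\mathcal C_l},\qquad \psi_a=\big(\psi^{l}\,1_{S_l\cap\mathcal C_l}\big)_{l\le L}.$$

(iii) Put $\psi=(\psi_1,\psi_0)/\sqrt2$ and $\hat g=\hat g_1/\pi+\hat g_0/(1-\pi)$.

(iv) Let $\Lambda_{i-1}=\sum_j(T_j-\pi)\psi(X_j)$, summed over the earlier units of the current stage. With $\kappa=80L/\pi_*^2$, assign $T_i=1\{U_i\le\ell_i\}$, where
$$\ell_i=\Big(\pi-\frac{\pi_*}2\Big)\vee\Big(\pi-\frac{\Lambda_{i-1}^\top\psi(X_i)}\kappa\Big)\wedge\Big(\pi+\frac{\pi_*}2\Big).$$

Step (iv) is also used in stage 0. A forced unit always receives the arm to which it is forced, so these units supply independent training data although the trial is adaptive.

**Remark 4.1.** Step (iv) is the clipped linear rule of IR-CAR with a logarithmic normalization. It is also a version of the self-balancing walk of Alweiss et al. (2021), which Arbour et al. (2022) used for experimental design. The new element is the construction of the feature map. Its dimension is at most $n/L$.

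### 4.2 Estimation of Treatment Effect

Let $\hat g_{(i)}$ be the function $\hat g$ of the stage containing unit $i$, and define
$$\hat\tau=\frac1n\sum_{i=1}^n\left\{\frac{T_iY_i}{\pi}-\frac{(1-T_i)Y_i}{1-\pi}-(T_i-\pi)\hat g_{(i)}(X_i)\right\}.\tag{2}$$
When $\mathsf D=\mathsf{RA}$ we have $\hat g=0$, and (2) is the unadjusted Horvitz–Thompson estimator.

**Theorem 4.1.** *Suppose that Assumption 1 holds. FL-CAR built from learners of type $\mathsf D$ is a sequential procedure of type $\mathsf D$. Under every law in Assumption 1, the estimator (2) satisfies*
$$n\mathbb E(\hat\tau-\tau)^2-V^*\le C L^6R_n^{\mathsf D}/n .$$

Together with Theorem 3.1, this gives the main result.

**Theorem 4.2.** *Suppose that Assumption 1 holds, and let $\mathsf D\in\{\mathsf{CR},\mathsf{CA},\mathsf{RA}\}$.*

*(i) For every class $\mathcal F$ and every $n\ge1$,*
$$c\,R_n^{\mathsf D}\ \le\ \mathcal L_n^{\mathsf D}\ \le\ CL^6R_n^{\mathsf D}.$$

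*(ii) If $\mathcal F$ is fixed and $\rho_m^{\mathsf D}=m^{-\alpha+o(1)}$ with $0\le\alpha<1$, then $\mathcal E_n^{\mathsf D}=n^{-\alpha+o(1)}$.*

*FL-CAR attains both upper bounds.*

Two consequences do not refer to the learning problem. Seeing all covariates in advance reduces the regret by at most a factor $O(\log^6n)$. If the features may be updated from outcomes about $\log_2n$ times, allowing arbitrary covariate adjustment also reduces it by at most such a factor.

## 5 Examples

### 5.1 Smooth Functions of a Few Covariates

Let $\mathcal X$ be the rational points of $[0,1]^d$, and let $\mathcal F$ be the unit Hölder ball of order $s<d/2$, with $s$ and $d$ fixed. Then $\rho_m^{\mathsf{CA}}\asymp\rho_m^{\mathsf{RA}}\asymp m^{-2s/d}$ and $\rho_m^{\mathsf{CR}}\asymp m^{-2s/(2s+d)}$ for large $m$.

The first exponent is the one found by Cytrynbaum (2026) for the unadjusted estimator. In this model, neither other estimators nor the use of outcomes improves it.

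### 5.2 Many Discrete Covariates

Let $\mathcal X=\{-1,1\}^p$ with $p\le n^A$ for a fixed $A$, and let $\mathcal F=\{x\mapsto\theta^\top x:\sum_j|\theta_j|\le1\}$. Up to powers of $L$, the regret $\mathcal L_n^{\mathsf{CR}}$ has order $p\wedge\sqrt n$, while $\mathcal L_n^{\mathsf{CA}}$ and $\mathcal L_n^{\mathsf{RA}}$ have order $\sqrt{p\wedge n}$.

Hence, when $p=\Omega(n)$, no procedure improves on complete randomization with the best estimator by more than a power of $\log n$.

### 5.3 Many Continuous Covariates

Let $\mathcal X$ be the rational points of $[0,1]^p$, and suppose that one unknown covariate is prognostic in each arm:
$$\mathcal F=\{x\mapsto h(x_j):\ j\le p,\ |h|\le1,\ h\text{ is 1-Lipschitz}\}.$$

**Theorem 5.1.** *Suppose that Assumption 1 holds for this class and that $4C_0n\le p\le n^A$ for a fixed $A$. For all sufficiently large $n$,*
$$cn^{-2/3}\le\mathcal E_n^{\mathsf{CA}}\le\mathcal E_n^{\mathsf{CR}}\le CL^6n^{-2/3},\qquad cn^{-4/5}\le\mathcal E_n^{\mathsf{RA}}\le CL^7n^{-4/5}.$$

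Here a procedure with more covariates than units does improve the rate, but it must use outcomes. The exponent $2/3$ belongs to estimating a Lipschitz function. The exponent $4/5$ belongs to testing whether it is zero (Ingster and Suslina, 2003). The trial only has to detect the relevant covariate, after which balancing removes its effect.

## 6 Conclusion

Under Assumption 1, the joint choice of a randomization procedure and an estimator reduces to a feature-learning problem, up to logarithmic factors in the regret. Table 1 collects the results.

**Table 1.** Order of the regret $\mathcal L_n^{\mathsf D}$, up to powers of $\log n$.

| | $\mathsf{CR}$ | $\mathsf{CA}$ | $\mathsf{RA}$ |
|---|---|---|---|
| Features are learned from | no features | covariates | covariates and outcomes |
| Any class | $R_n^{\mathsf{CR}}$ | $R_n^{\mathsf{CA}}$ | $R_n^{\mathsf{RA}}$ |
| Section 5.1 | $n^{d/(2s+d)}$ | $n^{1-2s/d}$ | $n^{1-2s/d}$ |
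| Section 5.2 | $p\wedge\sqrt n$ | $\sqrt{p\wedge n}$ | $\sqrt{p\wedge n}$ |
| Section 5.3 | $n^{1/3}$ | $n^{1/3}$ | $n^{1/5}$ |

Several questions remain. The factor $L^6$ has not been optimized, and we make no claim about the computational cost of optimal learners. The upper bound applies the learners to subpopulations, so it does not characterize the excess variance for one fixed covariate law. Finally, the lower bound uses Gaussian errors, and an analogue for binary outcomes would be useful.

---

# SUPPLEMENTARY MATERIAL

We omit the superscript $\mathsf D$ when the type is fixed.

## A Proofs for General Randomization Procedures

Let $K=\lceil50/\pi_*^2\rceil$, $N=Kn$ and $\mathcal M'=\{c+f:|c|\le2,\ f\in\mathcal F\}$. Fix a procedure of type $\mathsf D$ and an estimator with worst-case excess variance $e<\infty$.

Let $\nu$ be a finitely supported prior on pairs $(P,\mu)$ with $\mu\in\mathcal M'$. Draw $(P,\mu)$ from $\nu$. Then draw $X_i\sim P$ and $Z_i=\mu(X_i)+\sigma\xi_i$ independently for $i\le N$, with standard normal $\xi_i$, and put $\mathcal D=(X_i,Z_i)_{i\le N}$. Independently draw $\tau$ from the density $h(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, whose Fisher information is $10$.

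Run the trial on the first $n$ units with $Y_i(a)=Z_i+(a-\pi)\tau$. Given $(P,\mu,\tau)$, Assumption 1 holds, the treatment effect is $\tau$, and $V^*=\sigma^2/\omega$. Define
$$v=(T_1-\pi,\dots,T_n-\pi,0,\dots,0)^\top\in\mathbb R^N,\qquad M=\operatorname{Cov}\{(\mu(X_i))_{i\le N}\mid\mathcal D\}.$$

**Lemma A.1.** $\mathbb E\,v^\top Mv\le\omega^2ne+C$.

*Proof.* We use the van Trees argument (Gill and Levit, 1995) and keep track of the information lost by not knowing $\mu$. Given $P$, $\mu$, the covariates and $U$, the joint density of $(\tau,Y_1,\dots,Y_n)$ is
$$h(\tau)\prod_{i\le n}\varphi_\sigma\{Y_i-\mu(X_i)-\tau v_i\}.$$
Here $\varphi_\sigma$ is the $N(0,\sigma^2)$ density, and $v_i$ is a function of the covariates, $U$ and the earlier outcomes. The score in $\tau$ is
$$S=\frac{h'(\tau)}{h(\tau)}+\sigma^{-2}\sum_{i\le n}v_i\{Z_i-\mu(X_i)\}.$$
Integration by parts in $\tau$ gives $\mathbb E(\hat\tau-\tau)S=1$. The sum is a martingale given $(P,\mu,\tau,U)$ and the covariates, so $\mathbb ES^2=10+\sigma^{-2}\mathbb E|v|^2$. By (1),
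$$\mathbb E|v|^2=n\omega+(1-2\pi)(\mathbb En_1-\pi n)\le n\omega+1 .$$

Let $\mathcal G=\sigma(\mathcal D,U,\tau)$. Both $v$ and $\hat\tau-\tau$ are $\mathcal G$-measurable. Since $(U,\tau)$ is independent of $(\mu,\mathcal D)$, we have $\operatorname{Var}(S\mid\mathcal G)=\sigma^{-4}v^\top Mv$. The Cauchy–Schwarz inequality, applied to $\hat\tau-\tau$ and $\mathbb E(S\mid\mathcal G)$, yields
$$n\mathbb E(\hat\tau-\tau)^2\ge\frac1{x+y},\qquad x=\frac\omega{\sigma^2},\quad y=\frac{10+\sigma^{-2}-\sigma^{-4}\mathbb Ev^\top Mv}n,$$
where $x+y>0$. The left side is at most $1/x+e$, and the right side is at least $1/x-y/x^2$. Rearranging proves the lemma. ∎

The next lemma shows that no choice of assignments can do much better than linear prediction. Its use of random restriction follows Rudelson and Vershynin (2007).

**Lemma A.2.** *Let $A$ be a positive definite $N\times N$ matrix, and put $a_i=\{(A^{-1})_{ii}\}^{-1/2}$. Divide the indices into $n$ groups of size $K$, and draw one index $I_r$ uniformly from each group, independently. Let $\mathcal V_I$ be the set of vectors $u$ supported on $\{I_1,\dots,I_n\}$ with $\pi_*\le|u_{I_r}|\le1$ for all $r$. Then*
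$$\mathbb E\min_{u\in\mathcal V_I}u^\top Au\ \ge\ \frac{\pi_*^2}{2K^2}\,|a|^2 .$$

*Proof.* Let $D=\operatorname{diag}(a)$ and $B=DA^{-1}D$, so that $B$ has unit diagonal. Put $Q=B(B+K\mathbf I)^{-1}$. Then $0\preceq Q\preceq\mathbf I$, $Q_{ii}\le1/K$, and
$$A=DB^{-1}D\succeq D(B+K\mathbf I)^{-1}D=K^{-1}D(\mathbf I-Q)D .$$
Let $q_i$ be the columns of $Q^{1/2}$. For every $u\in\mathcal V_I$,
$$K\,u^\top Au\ge\pi_*^2\sum_ra_{I_r}^2-W^2,\qquad W=\sup_{|y|\le1}\sum_ra_{I_r}|y^\top q_{I_r}| .\tag{A.1}$$
For fixed $y$, the sum defining $W$ has mean $K^{-1}\sum_ia_i|y^\top q_i|\le|a|/K$.

Let $\epsilon_r$ be independent random signs. Symmetrization bounds the $L^2$ norm of the centered supremum by twice that of $\sup_y\big|\sum_r\epsilon_ra_{I_r}|y^\top q_{I_r}|\big|$. The contraction principle removes the inner absolute values at the cost of another factor two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Therefore
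$$(\mathbb EW^2)^{1/2}\le\frac{|a|}K+4\Big(\mathbb E\Big|\sum_r\epsilon_ra_{I_r}q_{I_r}\Big|^2\Big)^{1/2}=\frac{|a|}K+4\Big(\frac1K\sum_ia_i^2Q_{ii}\Big)^{1/2}\le\frac{5|a|}K .$$
The lower bound in (A.1) thus has expectation at least $(\pi_*^2/K-25/K^2)|a|^2\ge\pi_*^2|a|^2/(2K)$. ∎

*Proof of Theorem 3.1.* For $w=(w_0,\dots,w_{N-1})$, define the prediction loss
$$\lambda(w,\mu)=\Big\{\mu(X_N)-w_0-\sum_{j=1}^{N-1}w_j\mu(X_j)\Big\}^2 .$$
A data-dependent $w$ is a *rule of type* $\mathsf{CR}$ if $w_1=\dots=w_{N-1}=0$. It has type $\mathsf{CA}$ if these coordinates depend only on the covariates, and type $\mathsf{RA}$ in general.

*Step 1: a rule for each prior.* For type $\mathsf{RA}$, put $A=M+\mathbf I/n$. For type $\mathsf{CA}$, put $A=\mathbb E(M\mid X_1,\dots,X_N)+\mathbf I/n$. In the second case $v$ depends only on the covariates and $U$. So in both cases $\mathbb Ev^\top Av\le\mathbb Ev^\top Mv+1$.

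The law of $A$ is invariant under simultaneous permutations of rows and columns. The expected minimum in Lemma A.2 is therefore unchanged if the random support is replaced by $\{1,\dots,n\}$. The vector $v$ is admissible for this support, so
$$\mathbb Ev^\top Mv+1\ge\frac{\pi_*^2}{2K^2}\,N\,\mathbb Ea_N^2 .$$

Now $a_N^2$ is the minimum of $u^\top Au$ over $u=(-w_1,\dots,-w_{N-1},1)^\top$. Take the minimizing $w_j$, and let $w_0$ be the posterior mean of $\mu(X_N)-\sum_jw_j\mu(X_j)$. This rule has the required type, and $\mathbb E\lambda(w,\mu)\le\mathbb Ea_N^2$.

For type $\mathsf{CR}$, let $w_0$ be the posterior mean of $\mu(X_N)$. Then $\mathbb E\lambda(w,\mu)=\mathbb EM_{NN}=\mathbb Ev^\top Mv/(n\omega)$.

By Lemma A.1, in every case there are constants $C_1,C_2$ with
$$\mathbb E\lambda(w,\mu)\le\varepsilon:=C_1e+C_2/n .$$
Comparison with zero weights gives $\sum_{j\ge1}w_j^2\le9n$, because $|\mu|\le3$. Hence $|w|\le C_3n$ for a constant $C_3$ that does not depend on $\nu$. We set $w=0$ on covariate configurations of prior probability zero.

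*Step 2: removal of the last outcome.* Put $\varphi_*(z)=\min_{|t|\le3}\varphi_\sigma(z-t)$ and $c_\sigma=\int\varphi_*>0$. Let $w^z$ be the rule $w$ with $Z_N$ replaced by the number $z$. Given $\mu$ and all other data, the density of $Z_N$ is at least $\varphi_*$. Thus
$$\varepsilon\ge\int\varphi_*(z)\,\mathbb E\lambda(w^z,\mu)\,dz .$$
For some $z$, the rule $w^z$ has Bayes risk at most $\varepsilon/c_\sigma$. It has the same type as $w$ and does not use $Z_N$.

*Step 3: one rule for all priors.* Let $\mathcal W$ be the set of rules of type $\mathsf D$ that do not use $Z_N$ and satisfy $|w|\le C_3n$. Equip $\mathcal X^N\times\mathbb R^{N-1}$ with the product of a fully supported probability on $\mathcal X^N$ and the standard Gaussian measure. In the corresponding $L^2$ space, $\mathcal W$ is closed, bounded and convex, and so weakly compact.

Every sampling law is absolutely continuous with respect to this measure. The risk $w\mapsto\mathbb E_{P,\mu}\lambda(w,\mu)$ is therefore continuous on $\mathcal W$ by bounded convergence. Being convex, it is weakly lower semicontinuous.

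The minimax theorem of Fan (1953) permits exchanging a minimum over a compact convex set with a supremum over a convex set, when the payoff is convex and lower semicontinuous in the first argument and affine in the second. Apply it to $\mathcal W$ and the finitely supported priors. We obtain one $w\in\mathcal W$ with risk at most $\varepsilon/c_\sigma$ for all $P$ and all $\mu\in\mathcal M'$.

*Step 4: a learner.* Let $\mu=c+f\in\mathcal M$, and take $2N$ observations. Let $\hat c$ be the mean of the last $N$ outcomes, truncated to $[-3,3]$. Outside an event of probability at most $2e^{-N/C}$, we have $|\hat c-c|\le2$, and hence $\mu-\hat c\in\mathcal M'$.

Evaluate $w$ at the data $(X_j,Z_j-\hat c)_{j<N}$, with a variable $x$ in place of $X_N$, and return
$$\hat g(x)=\hat c+w_0(x),\qquad\hat\phi(x)=(w_1(x),\dots,w_{N-1}(x),0,\dots,0).$$
This learner has size $2N=C_0n$ and type $\mathsf D$. On the good event choose $\beta_j=\mu(X_j)-\hat c$, and otherwise choose $\beta=0$. This gives
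$$\rho_{C_0n}\le\varepsilon/c_\sigma+Cn^2e^{-N/C}\le(C_1/c_\sigma)\,e+C/n .$$
Taking the infimum over procedures and estimators completes the proof. ∎

## B Proofs for Feature-Learning CAR Procedures

### B.1 Theoretical Properties of the Feature Map

Write $R=R_n$. The chosen learner of size $m\le n$ has risk at most $R/m$, and $1\le R\le17n$.

**Lemma B.1.** *Apply the block construction to $s\le n$ independent observations with covariate law $Q$ and regression function $\mu\in\mathcal M$. Then $|\psi|\le1$ on $\mathcal C$ and $\mathbb EQ(\mathcal C^c)\le1/2$. Moreover, there is a random vector $b$ such that*
$$\mathbb E\|(\mu-g-b^\top\psi)1_{\mathcal C}\|_Q^2\le\frac{CLR}{s+1},\qquad\mathbb E|b|^2\le CL^3R .$$

*Proof.* If $s<17L$, take $b=0$. Otherwise there are at most $L$ values of $m$, and $\chi_m$ has dimension at most $4m$. The condition $\chi_m\chi_m^\top\preceq G_m$ means that $\chi_m$ lies in the range of $G_m$ and $\chi_m^\top G_m^+\chi_m\le1$. This gives $|\psi|\le1$ on $\mathcal C$.

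Let $X\sim Q$ be a new observation. The condition fails at $X$ exactly when the leverage of $\chi_m(X)$, in the sample $J_m$ enlarged by $X$, exceeds $1/2$. Given the first $m^*$ observations, these $16Lm+1$ leverages are exchangeable and sum to at most $4m$. The failure probability is therefore at most $1/(2L)$. A union bound gives $\mathbb EQ(\mathcal C^c)\le1/2$.

Let $\beta_m$ be an optimal coefficient vector for the learner of size $m$. Put $\tilde\mu_m=g_m+\beta_m^\top\phi_m$ and $\tilde\mu_{1/2}=0$. Then
$$\mathbb E\|\mu-\tilde\mu_m\|_Q^2\le R/m,\qquad \mathbb E\|\tilde\mu_m-\tilde\mu_{m/2}\|_Q^2\le CR/m .$$
Set $\theta_m=\gamma_m+(\beta_m,-\beta_{m/2})$. Telescoping gives $\tilde\mu_{m^*}=g+\sum_m\theta_m^\top\chi_m$.

The vector $\theta_m$ is a least squares coefficient of $\tilde\mu_m-\tilde\mu_{m/2}$ on $\chi_m$ over $J_m$. The observations in $J_m$ are independent of the first $m^*$, so
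$$\mathbb E\,\theta_m^\top G_m\theta_m\le\mathbb E\sum_{j\in J_m}(\tilde\mu_m-\tilde\mu_{m/2})^2(X_j)\le CLR .$$
Take $b=L^{1/2}(G_m^{1/2}\theta_m)_m$. Then $\mathbb E|b|^2\le CL^3R$. On $\mathcal C$ we have $g+b^\top\psi=\tilde\mu_{m^*}$, whose mean squared error is at most $R/m^*\le34LR/s$. ∎

**Lemma B.2.** *Let $g^*=\mu_1/\pi+\mu_0/(1-\pi)$. In stage $k\ge1$, the feature map satisfies $|\psi|\le1$ everywhere. There is a random vector $b$, determined by the earlier stages and the underlying law, such that*
$$2^{k-1}\,\mathbb E\|g^*-\hat g-b^\top\psi\|_P^2+\kappa\,\mathbb E|b|^2\le CL^5R .$$

*Proof.* Fix an arm $a$. The sets $S_l\cap\mathcal C_l$ are disjoint, so $|\psi_a|\le1$.

The construction for this arm is a function of the independent triples $(X_i,Y_i(a),U_i)$. Condition on these triples in folds $1,\dots,l-1$, which determine $S_l$. Sets with $P(S_l)=0$ contribute nothing. Otherwise, the size $s$ of the sample taken from fold $l$ is binomial with parameters $\lfloor2^{k-1}/L\rfloor$ and $\pi_*P(S_l)/2$. Given $s$, it is an independent sample with covariate law $P(\cdot\mid S_l)$ and regression function $\mu_a$.

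A binomial variable $s$ with parameters $(t,u)$ satisfies $\mathbb E(s+1)^{-1}\le\{(t+1)u\}^{-1}$. Lemma B.1 therefore provides vectors $b_l$ with
$$\mathbb E\|(\mu_a-g^l-b_l^\top\psi^l)1_{S_l\cap\mathcal C_l}\|_P^2\le\frac{CL^2R}{2^{k-1}},\qquad\mathbb E|b_l|^2\le CL^3R .$$
It also gives $\mathbb EP(S_{l+1})\le\mathbb EP(S_l)/2$. The remaining set $S_{L+1}$ thus contributes at most $16\cdot2^{-L}\le8/n$ to the squared error.

Summing over $l$ gives squared error at most $CL^3R/2^{k-1}$ and squared coefficient norm at most $CL^4R$, both in expectation. Combine the two arms and use $\kappa\le CL$. ∎

### B.2 Theoretical Properties of the Imbalance

Fix a stage. Condition on all variables of the earlier stages and on the covariates of this stage. Let $v=(T_i-\pi)_i$ range over the stage, let $\Psi$ have rows $\psi(X_i)^\top$, and put $G=\Psi\Psi^\top$. Define
$$\mathcal R(z)=\min_b\{|z-\Psi b|^2+\kappa|b|^2\}=z^\top(\mathbf I+G/\kappa)^{-1}z .$$
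Since $G\preceq n\mathbf I$, we have $|z|^2\le(n+1)\mathcal R(z)$.

**Lemma B.3.** *Under this conditioning, $|\mathbb Ev_i|\le1/n$. There is a random vector $\tilde v$ with mean zero such that, for every fixed $z$,*
$$\mathbb E(z^\top\tilde v)^2\le\mathcal R(z),\qquad\mathbb E|v-\tilde v|^2\le Cn^{-5}.$$

*Proof.* The variables $\zeta_i=T_i-\ell_i$ are martingale differences, each lying in a predictable interval of length one. Define the unclipped recursion
$$\tilde v_i=\zeta_i-\kappa^{-1}\sum_{j<i}G_{ij}\tilde v_j .$$
In matrix form, $H\tilde v=\zeta$ with $H$ lower triangular, so $\mathbb E\tilde v=0$. Since $G_{ii}\le1\le\kappa$, we have $H+H^\top\succeq\Gamma:=\mathbf I+G/\kappa$.

Given $z$, let $y$ solve $H^\top y=z$. Then $z^\top\tilde v=y^\top\zeta$, and
$$\tfrac12y^\top\Gamma y\le y^\top z\le(y^\top\Gamma y)^{1/2}\mathcal R(z)^{1/2}.$$
Hence $|y|^2\le y^\top\Gamma y\le4\mathcal R(z)$. As $\mathbb E\zeta_i^2\le1/4$, the variance bound follows.

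Apply the same argument to the units before $i$, with $z_j=G_{ij}$. The choice $b=\psi(X_i)$ shows that $|y|^2\le4\kappa$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\Big|\sum_{j<i}G_{ij}\tilde v_j\Big|>\frac{\kappa\pi_*}2\Big)\le2e^{-\kappa\pi_*^2/8}=2e^{-10L}.$$
If none of these events occurs, induction shows that clipping never takes effect and that $v=\tilde v$. Thus $\mathbb P(v\ne\tilde v)\le(2n)^{-13}$.

Each $\tilde v_i$ equals $y^\top\zeta$ for some $|y|\le2$. It therefore has second moment at most one and bounded fourth moment. The Cauchy–Schwarz inequality gives $|\mathbb Ev_i|\le2(2n)^{-13/2}\le1/n$ and $\mathbb E|v-\tilde v|^2\le Cn^{-5}$. ∎

### B.3 Theoretical Properties of the Treatment Effect Estimator

*Proof of Theorem 4.1.* For type $\mathsf{CA}$, the sets and feature maps use only covariates and the $U_i$. For type $\mathsf{CR}$, we have $\psi=0$. So the procedure has the stated type, and it is sequential. Lemma B.3 gives (1).

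With inner sums over the units of stage $k$, write
$$n(\hat\tau-\tau)=\sum_k(A_k+B_k+D_k+E_k),$$
where $z_i=(g^*-\hat g)(X_i)$ and
$$A_k=\sigma\sum_i\Big\{\frac{T_i\xi_i(1)}\pi-\frac{(1-T_i)\xi_i(0)}{1-\pi}\Big\},\qquad B_k=\sum_i\{\mu_1(X_i)-\mu_0(X_i)-\tau\},$$
$$D_k=z^\top\tilde v,\qquad E_k=z^\top(v-\tilde v).$$

Within each stage, reveal first the covariates, then the $U_i$, and then the errors. Assignments do not use outcomes from their own stage, so $B_k,D_k,A_k$ are successive martingale differences. All these terms are therefore orthogonal, within and across stages. By (1),
$$\sum_k\mathbb E(A_k^2+B_k^2)\le nV^*+C .$$

The covariates of a stage are independent of the earlier stages. Lemmas B.2 and B.3 thus give $\mathbb ED_k^2\le\mathbb E\mathcal R(z)\le CL^5R$, which also holds trivially in stage 0. There are at most $L$ stages. Hence $\sum_k(A_k+B_k+D_k)$ has second moment at most $nV^*+CL^6R\le CL^6n$.

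Finally, $\mathbb EE_k^2\le Cn^{-5}(n+1)\mathbb E\mathcal R(z)\le CL^5n^{-3}$. So $\sum_kE_k$ has $L^2$ norm at most $CL^{7/2}n^{-3/2}$, and adding it changes the second moment by $O(L^7/n)=O(1)$. We conclude that $n^2\mathbb E(\hat\tau-\tau)^2\le nV^*+CL^6R$. ∎

*Proof of Theorem 4.2.* The upper bound in (i) follows from Theorem 4.1 at each $m\le n$.

For the lower bound, let $m\le n$. If $m<C_0$, then $m\rho_m\le16C_0$. Otherwise put $m'=\lfloor m/C_0\rfloor\ge m/(2C_0)$. Theorem 3.1 gives
$$m\rho_m\le2C_0m'\rho_{C_0m'}\le C\{1+m'(\mathcal E_{m'})_+\}\le C\mathcal L_n .$$

In (ii), $R_n=n^{1-\alpha+o(1)}$ and $n\rho_{C_0n}\to\infty$. The claim follows from Theorems 3.1 and 4.1. ∎

## C Proofs for the Examples

We use two standard facts.

**(F1)** Suppose that a finite set $\mathcal N$ of functions bounded by $4$ approximates every $\mu\in\mathcal M$ within $\epsilon$ in $L^2(P)$, for every $P$. Then $\rho_m^{\mathsf{CR}}\le C\{\epsilon^2+(1+\log|\mathcal N|)/m\}$. This is the oracle inequality for a finite class; see Tsybakov (2003).

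**(F2)** Fix $P$ and a prior on $\mu$. Let $\Sigma$ be the posterior covariance operator on $L^2(P)$, given the data and any additional information. Let $\Pi$ be the projection onto the learned features. The conditional risk is at least $\operatorname{tr}\{(\mathbf I-\Pi)\Sigma\}$. This is at least the sum of the eigenvalues of $\Sigma$ after the $\operatorname{rank}(\Pi)$ largest.

Lower bounds below are for sufficiently large $m$.

### C.1 Proofs for Sections 5.1 and 5.2

*Hölder class.* Piecewise polynomials give $\rho_m^{\mathsf{CA}}\le Cm^{-2s/d}$. For the lower bound, let $P$ be uniform on $4m$ grid points with spacing of order $m^{-1/d}$. Using disjoint bumps, give $\mu$ independent values $\pm a$ at these points, where $a\asymp m^{-s/d}$. At least $3m$ points are unobserved, and each contributes an eigenvalue $a^2/(4m)$. By (F2), $\rho_m^{\mathsf{RA}}\ge a^2/2$.

The rate for $\mathsf{CR}$ is classical. It follows from (F1) and from the same prior on about $m^{d/(2s+d)}$ grid points.

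*Linear class.* Apply (F1) first to a grid of coefficient vectors. Then apply it to averages of $k\asymp\sqrt m$ elements of $\{0,\pm x_1,\dots,\pm x_p\}$, which have squared approximation error at most $1/k$ by random sampling. In both cases add a grid of intercepts. This gives
$$m\rho_m^{\mathsf{CR}}\le C(p\wedge\sqrt m)\log(2pm).$$
Also, $\rho_m^{\mathsf{CA}}=0$ when $m>p$.

For the lower bounds, let $P$ be uniform and use only $p'\le4m$ coordinates. With probability at least $1/2$, the $m\times p'$ design matrix $\mathbf X$ has $\|\mathbf X\|_{\rm op}^2\le C_4m$. On this event, the outcomes can be simulated from $y\sim N(\theta,\sigma^2\mathbf I/(C_4m))$ by adding independent Gaussian noise to $\mathbf Xy$. We may therefore reveal $y$, after which a product prior has a product posterior.

For type $\mathsf{CR}$, take $p'=p\wedge\lfloor\sqrt m\rfloor$ and independent $\theta_j=\pm m^{-1/2}$. Each expected posterior variance is at least $c/m$, so $m\rho_m^{\mathsf{CR}}\ge c(p\wedge\sqrt m)$.

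For type $\mathsf{RA}$ and $4m\le p$, take $p'=4m$ and $a=(4m)^{-1/2}$. Independently, let $\theta_j=a$ with probability $a/2$ and $\theta_j=0$ otherwise. Treat the offset as one more feature, so that the loss is at most $|\theta|^2\le1$. The prior leaves the $\ell_1$ ball with probability at most $e^{-c\sqrt m}$. Since $a$ is of the order of the noise in $y_j$, each posterior variance is at least $ca^3$ with probability at least $1/2$. By (F2),
$$\rho_m^{\mathsf{RA}}\ge ca^3\{2m-(m+1)\}-e^{-c\sqrt m}\ge c'm^{-1/2}.$$
Theorem 4.2(i) now gives the stated regrets. ∎

### C.2 Proof of Theorem 5.1

By (F1), $\rho_m^{\mathsf{CR}}\le C(m^{-2/3}+m^{-1}\log p)$. In view of Theorems 3.1 and 4.1, it remains to prove that
$$\rho_m^{\mathsf{CA}}\ge cm^{-2/3}\quad\text{and}\quad\rho_m^{\mathsf{RA}}\ge cm^{-4/5}\qquad\text{when }p\ge4m,$$
and that $\rho_m^{\mathsf{RA}}\le Cm^{-4/5}\log(2pm)$ for all $m$.

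*The prior.* Let the coordinates of $X$ be independent and uniform on $\{1/(2k),2/(2k),\dots,1\}$. The functions
$$e_{jb}(x)=\sqrt k\,\big[1\{x_j=2b/(2k)\}-1\{x_j=(2b-1)/(2k)\}\big],\qquad j\le p,\ b\le k,$$
are orthonormal. Put $a=1/(4k)$ and $\mu=ak^{-1/2}\sum_bs_be_{Jb}$, where $J$ is uniform on $\{1,\dots,p\}$ and the $s_b$ are independent signs. Linear interpolation extends $\mu$ to a member of $\mathcal F$, and $\|\mu\|_P=a$.

*Lower bound for type $\mathsf{CA}$.* Take $k=\lceil m^{1/3}\rceil$ and reveal $J$. The signs are independent in the posterior. Each affects $m/k$ observations on average, and $ma^2/k\le1/16$. Its expected posterior variance is therefore at least $c$, and that variance never exceeds one.

The projection $\Pi$ is independent of $J$, and $\sum_{j,b}\|\Pi e_{jb}\|_P^2\le m$. By (F2), the risk is at least $a^2\{c-m/(pk)\}\ge c'm^{-2/3}$.

*Lower bound for type $\mathsf{RA}$.* Take $k=\lceil C_5m^{2/5}\rceil$. Let $\mathbb P_j$ be the law of the data given $J=j$, and let $\mathbb P_0$ be the law under $\mu=0$. With two independent sign vectors $s,s'$,
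$$1+\chi^2(\mathbb P_j,\mathbb P_0)=\mathbb E\Big(\frac1k\sum_be^{a^2s_bs_b'/\sigma^2}\Big)^m\le\exp\Big(Cma^4+\frac{m^2a^4}{2\sigma^4k}\Big).$$
For large $C_5$, the total variation distance is at most $1/4$. Any data-dependent list of $m+1$ indices then contains $J$ with probability at most $(m+1)/p+1/4\le3/4$.

Treat the offset as a feature. The loss is then $a^2-\|\Pi\mu\|_P^2$, with $\operatorname{rank}(\Pi)\le m+1$. The posterior second-moment operator of $\mu$ is block diagonal in $j$, and block $j$ has trace $a^2\mathbb P(J=j\mid\text{data})$. Its $m+1$ largest eigenvalues belong to at most $m+1$ blocks. Hence $\mathbb E\|\Pi\mu\|_P^2\le3a^2/4$, and the risk is at least $a^2/4\ge cm^{-4/5}$.

*Upper bound for type $\mathsf{RA}$.* Put $t=m^{1/5}$ and $\lambda=\log(2pm)$. We may assume $t\ge16$. Let $u_j(x)=(\lceil mx_j\rceil\vee1)/m$. Let $G_j$ be the Gram matrix of the kernel $1+u\wedge u'$ at the points $u_j(X_i)$, and put
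$$S_j=G_j(G_j+t\mathbf I)^{-1},\qquad A_j=\mathbf I-S_j .$$
Choose $\hat\jmath$ to minimize $Z^\top A_jZ+\sigma^2\operatorname{tr}S_j$, where $Z$ is the vector of outcomes. Return offset zero and the $m$ indicators of the values of $u_{\hat\jmath}$.

We have $(S_j)_{ii}\le2/t$. Split a Brownian motion into its linear interpolant on $k$ equal intervals and independent bridges. This writes $G_j$ as a positive semidefinite matrix of rank at most $k+1$ plus one of trace at most $m/k$. With $k=\lceil t^2\rceil$,
$$\|S_j\|_F^2\le\operatorname{tr}S_j\le k+1+\frac m{kt}\le Ct^2 .$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a vector $\eta$ of independent centered variables with bounded sub-Gaussian norms, it gives
$$|\eta^\top S\eta-\mathbb E\eta^\top S\eta|\le C(\|S\|_F\sqrt x+\|S\|_{\rm op}\,x)$$
with probability at least $1-2e^{-x}$.

Identify functions with their vectors of sample values. Let $\epsilon=Z-\mu$, and let $Q_j$ be the selection criterion minus $|\epsilon|^2$. For an index $j_0$ on which $\mu$ depends,
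$$Q_{j_0}=\mu^\top A_{j_0}\mu+2\epsilon^\top A_{j_0}\mu-(\epsilon^\top S_{j_0}\epsilon-\sigma^2\operatorname{tr}S_{j_0}).$$
The first term is the minimum over $h$ of $\sum_i\{\mu(X_i)-h(u_{j_0}(X_i))\}^2+t\{h(0)^2+\int h'^2\}$, so it is at most $1+17t$. Since $A_{j_0}^2\preceq A_{j_0}$, Gaussian tails and the Hanson–Wright inequality give $Q_{j_0}\le Ct\lambda$ with probability at least $1-1/m$.

For arbitrary $j$, put $\bar\mu=\mathbb E\{\mu(X)\mid u_j(X)\}$, $r_j=\mu-\bar\mu$ and $\eta=Z-\bar\mu$. Given the values $u_j(X_i)$, the $\eta_i$ are independent, centered and sub-Gaussian. Their variances are $\sigma^2+\varsigma_i$, where $\varsigma_i=\mathbb E\{r_j^2(X_i)\mid u_j(X_i)\}$. Expanding the criterion gives
$$Q_j=(\bar\mu^\top A_j\bar\mu+2\eta^\top A_j\bar\mu)+\sum_i\{r_j^2(X_i)+2r_j(X_i)\epsilon_i\}-\{\eta^\top S_j\eta-\mathbb E(\eta^\top S_j\eta\mid u_j)\}-\sum_i(S_j)_{ii}\varsigma_i .$$
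Outside an event of probability $C/(pm)$, the four terms obey the following bounds.

- The first is at least $-C\lambda$, by sub-Gaussian tails and $A_j^2\preceq A_j$.
- The second is at least $m\|r_j\|_P^2/2-C\lambda$, by Bernstein's inequality.
- The centered quadratic form is at most $Ct\lambda$, by the Hanson–Wright inequality.
- The last sum is at most $(2/t)(2m\|r_j\|_P^2+C\lambda)\le m\|r_j\|_P^2/4+C\lambda$, by Bernstein's inequality.

Thus, with probability at least $1-C/m$, we have $m\|r_j\|_P^2/4\le Q_j+Ct\lambda$ for all $j$, and also $Q_{\hat\jmath}\le Q_{j_0}\le Ct\lambda$. The loss of the learner is $\|r_{\hat\jmath}\|_P^2$, which never exceeds $16$. Its risk is therefore at most $Ct\lambda/m=Cm^{-4/5}\log(2pm)$. ∎
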